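# ONE-SIDED OBSERVABILITY FROM MEASURABLE SETS AND A MAXIMUM PRINCIPLE FOR HEAT EQUATIONS WITH ARBITRARY TARGETS

Claude

*Autonomous unpublished manuscript*

We study the backward heat equation, in any space dimension, with a bounded potential that vanishes on an open set $O$. The main result bounds a solution at time $t$ by its norm at time $0$ and by the integral of its *positive part* over any set of positive measure in $(t,T)\times O$. From it we obtain a Pontryagin maximum principle for semilinear heat equations with an arbitrary target and a pointwise, possibly nonconvex, control set. No quasisolidity or finite codimension is assumed. We do assume that on $O$ the controlled source term is independent of the state, and that the control acts there on sets of positive measure arbitrarily close to the final time. The adjoint state is defined on $[0,T)$ and in general is unbounded as $t\to T$.

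**2020 Mathematics Subject Classification:** 49K20, 49K27, 93B07, 35K05.

**Key words:** Pontryagin maximum principle, point target, quasisolid set, heat equation, observability from measurable sets.

**1. Introduction.** In an infinite-dimensional state space the maximum principle may fail when the endpoint is constrained [6]. Its general versions therefore require that the variations of the endpoint, together with the tangents to the target, form a large set. This set has finite codimension in [13], [14] and is quasisolid in [9], [10], [11], which means that its closed convex hull has interior points in its closed affine hull. Krastanov and Ribarska [9] explain the difficulty by means of the Hilbert cube: a compact convex set may generate a dense cone, and then no hyperplane supports it. Their Theorem 3.12 treats the case in which the convexified variations are dense in a ball, and the case in which they generate a nondense cone. The case in between is left open.

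One of the most basic controlled partial differential equations falls into this remaining case. Consider
$$y_t=\Delta y+\mathbf 1_\omega u,\qquad |u(t,x)|\le 1,\qquad y(T)=y_1. \tag{1}$$
Its variations form a compact set with dense linear span in $L^2$, so they are not quasisolid. For most reachable $y_1$ the time optimal control has no adjoint state with terminal value in $L^2$ (Proposition 3.8).

We show that the maximum principle survives once the adjoint state is allowed to blow up at time $T$. Adjoint states of this kind occur in the work of Fattorini [8], where the control acts on the whole state space, and in [19], [20], which treat linear systems with norm constraints and target zero. Pointwise constraints are studied in [12] for a target with interior points. In [2] the bang-bang property is proved for such constraints without a maximum principle. To our knowledge, no maximum principle for (1) with an arbitrary point target and a proper subregion $\omega$ has been published.

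The obstacle is that a bang-bang control can be perturbed at each point in one direction only, and the sets where a given direction is available are merely measurable. The observability inequality from measurable sets of Apraiz, Escauriaza, Wang and Zhang [2] involves $|\psi|$ and corresponds to perturbations of both signs. We prove the one-sided inequality
$$\|\psi(t)\|\le C\|\psi(0)\|+\int_E\psi^+ .$$
It gives the compactness of approximate multipliers that quasisolidity gives in [9].

The resulting principle covers fixed-time problems and autonomous time optimal problems, any space dimension, measurable control regions, and nonconvex control sets and costs. It also allows nonlinear reaction terms, subject to one restriction: they must not depend on the state on some open set in which the control acts up to the final time.

Section 2 contains the inequality (Theorem 2.4). In Section 3 we derive from it an alternative for control processes (Theorem 3.4), the maximum principle, and a null controllability result for controls of prescribed sign.

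**2. A one-sided observability property.** Our model is the theorem of Donnelly and Fefferman [5] that eigenfunctions of analytic operators take both signs on sets of comparable volume. Here there is no eigenvalue equation, and the solutions need not be analytic in time. We replace these by polynomial approximation and by the fact that the growth of a polynomial cannot be concentrated on a small set.

Throughout the paper $\Omega\subset R^n$ is a bounded connected open set with smooth boundary, $O\subset\Omega$ is open and nonempty, and $T,M>0$. All equations carry homogeneous Dirichlet conditions and are understood in the mild sense. We write $\|\cdot\|$ for the norm of $L^2=L^2(\Omega)$, $|\cdot|$ for Lebesgue measure, and $\Gamma_h$ for the heat kernel of $R^n$.

**Definition 2.1.** *A measurable function $a$ is an admissible potential if $|a|\le M$ on $(0,T)\times\Omega$ and $a=0$ on $(0,T)\times O$. An adjoint solution is a function $\psi\in C([0,T];L^2)$ such that $-\psi_t=\Delta\psi+a\psi$ for some admissible potential $a$.*

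Constants never depend on $a$ or $\psi$. We use two standard facts. First, $\|\psi(t)\|\le e^{M(t'-t)}\|\psi(t')\|$ for $t\le t'$. Second, a sequence of solutions with bounded potentials, sources and values at time $t'$ is relatively compact in $C([0,t];L^2)$ for each $t<t'$.

Call a closed cube $Q$ *small* if it lies in a ball $B_R$ such that the closure of the concentric ball $B_{2R}$ lies in $O$. The first lemma collects essentially known estimates.

**Lemma 2.2.** *Let $\psi\not\equiv0$ be an adjoint solution and let $Q$ be a small cube. Let $0<h\le1$ and $0\le t\le T-h$.*

*(i) $\psi$ vanishes at no time, the function*
$$\Lambda(t):=\frac{\|\nabla\psi(t)\|^2}{\|\psi(t)\|^2}+1+\frac{M^2t}{2}$$
*is nondecreasing on $[0,T)$, and $\big|\frac{d}{dt}\log\|\psi\|-\Lambda\big|\le C_0$ a.e.*

*(ii) There are $C,\rho>0$ such that $|\partial_x^\alpha\psi(t,x)|\le\alpha!\,\rho^{-|\alpha|}e^{C/h}\|\psi(t+h)\|$ for all $\alpha$ and all $x\in B_{2R}$.*

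*(iii) For each $\varepsilon>0$ there are $C>0$ and $\beta\in(0,1)$ such that, for every measurable $G\subset Q$ with $|G|\ge\varepsilon$,*
$$\|\psi(t)\|\le e^{C/h}\Big(\sup_G|\psi(t)|\Big)^{\beta}\|\psi(t+h)\|^{1-\beta}.$$

*In particular, $\psi\ne0$ a.e. in $(0,T)\times O$.*

**Proof.** (i) This is the logarithmic convexity argument of [4]. Put $N=\|\nabla\psi\|^2/\|\psi\|^2$ and $\xi=-\Delta\psi-N\psi$. Where $\psi\neq0$ we have
$$\Big|\frac d{dt}\log\|\psi\|-N\Big|\le M,\qquad N'=\frac{2\|\xi\|^2-2\langle\xi,a\psi\rangle}{\|\psi\|^2}\ge-\frac{M^2}2 .$$
These bounds also prevent $\psi$ from reaching zero as $t$ decreases.

(ii) Choose $d>0$ and $\chi\in C_c^\infty(O)$ with $\chi=1$ on the $3d$-neighborhood of $B_{2R}$. Since $a=0$ on $O$,
$$\chi\psi(t)=\Gamma_h*(\chi\psi(t+h))+\int_0^h\Gamma_s*\big(\psi\Delta\chi-2\operatorname{div}(\psi\nabla\chi)\big)(t+s)\,ds .$$
The right-hand side extends holomorphically to the points $z$ with $\operatorname{dist}(\operatorname{Re}z,B_{2R})<d$ and $|\operatorname{Im}z|<d$. For such $z$ the first kernel is at most $(4\pi h)^{-n/2}e^{d^2/4h}$ in modulus. The kernels $\Gamma_s(z-x')$ and $\nabla\Gamma_s(z-x')$ are uniformly bounded for $x'\in\operatorname{supp}\nabla\chi$. Cauchy's inequalities give (ii).

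(iii) We combine two published estimates. By [16] (see also [17]),
$$\|\psi(t)\|\le\big(e^{C/h}\|\psi(t)\|_{L^2(Q)}\big)^{\beta_1}\|\psi(t+h)\|^{1-\beta_1},$$
where $C$ and $\beta_1\in(0,1)$ depend only on $\Omega,Q,M$. By [18] (see also [2]), a function with $|\partial^\alpha f|\le K\alpha!\rho^{-|\alpha|}$ on $B_{2R}$ satisfies
$$\sup_{B_R}|f|\le C\Big(\sup_G|f|\Big)^{\beta_2}K^{1-\beta_2}$$
for $G\subset B_R$ with $|G|\ge\varepsilon$, where $C$ and $\beta_2\in(0,1)$ depend only on $n,R,\rho,\varepsilon$. Together with (ii), these give (iii) with $\beta=\beta_1\beta_2$. □

Part (i) of the next lemma is a weak type inequality of the kind proved by Loomis [15]. The truncation used for part (iii) is in the spirit of the $A$-integral [1].

**Lemma 2.3.** *Let $q\not\equiv0$ be a real polynomial of one variable of degree at most $D$, where $D\ge1$. Let $A,r>0$.*

*(i) $|\{s\in R:\ |q'(s)|>AD|q(s)|\}|\le4\pi/A$.*

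*(ii) $|\{s\in R:\ \sup_{|t|\le r}|q(s+t)|>e^{ArD}|q(s)|\}|\le11\pi/A$.*

*(iii) For $\ell\ge2$ and $\gamma>0$ there is $c=c(\ell,\gamma)>0$ with the following property. If $|q|\ge e^{\gamma D}\max_{[0,1]}|q|$ on a set $S\subset[\ell-1,\ell]$ with $|S|\ge1/2$, then*
$$|\{s\in[0,\ell]:\ q'(s)/q(s)\ge cD\}|\ge c .$$

**Proof.** Let $\zeta_1,\dots,\zeta_d$ be the roots of $q$, with those in the upper half-plane replaced by their conjugates. For $\mu>0$ put
$$v(z)=\frac1D\sum_j\log|z-\zeta_j|,\qquad G(z)=\frac1D\sum_j\frac1{z-\zeta_j},\qquad \Phi=\frac{G}{1+iG/\mu}.$$
On the real line $\log|q|=Dv+\text{const}$ and $q'/q=D\operatorname{Re}G$. For $y>0$ we have $v(s+iy)\ge v(s)$ and
$$\int_R\big(v(s+iy)-v(s)\big)ds\le\pi y,\qquad\int_R\frac{ds}{|s+iy-\zeta_j|^2}\le\frac\pi y,\qquad\int_R|G(s+iy)|^2ds\le\frac\pi y. \tag{2}$$
In the closed upper half-plane $\operatorname{Im}G\le0$. Hence
$$|\Phi|\le\mu,\qquad|\Phi-G|\le\frac{|G|^2}\mu,\qquad\operatorname{Re}\Phi=\frac{\operatorname{Re}G}{|1+iG/\mu|^2},\qquad|\Phi|^2\le-\mu\operatorname{Im}\Phi .$$
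Thus the rational function $\Phi$ has no poles there. It equals $d/(Dz)+O(z^{-2})$ at infinity, so $\int_R\operatorname{Im}\Phi=-\pi d/D$. Therefore
$$\int_R|\Phi|^2\le\pi\mu. \tag{3}$$

(i) We have $|\Phi|\ge\mu/2$ where $|G|\ge\mu$. So (3) gives $|\{s:|G(s)|\ge\mu\}|\le4\pi/\mu$, which implies (i). The same bound holds for $G(\cdot+ir)$, a function of the same form.

(ii) We use $\log|1+w|\le\operatorname{Re}w+|w|^2/2$. For real $s$ and $|t|\le r$ it gives
$$v(s+t)-v(s)\le\big[v(s+ir)-v(s)\big]+\frac{r^2}{2D}\sum_j\frac1{|s+ir-\zeta_j|^{2}}+r|G(s+ir)| .$$
By (2), the sum of the first two terms has integral at most $3\pi r/2$. It therefore exceeds $Ar/2$ on a set of measure at most $3\pi/A$. The last term exceeds $Ar/2$ on a set of measure at most $8\pi/A$.

(iii) Let $\eta$ be the Lipschitz function with support in $[0,\ell]$ and derivative $\mathbf 1_{[0,1]}-\mathbf 1_S/|S|$. Then $0\le\eta\le1$ and $\int\eta'^2\le3$. By hypothesis $-\int\eta'v\ge\gamma$. From (2) we get
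$$\int\eta(s)\operatorname{Re}G(s+iy)\,ds=-\int\eta'(s)\,v(s+iy)\,ds\ge\gamma-\pi y .$$
Replacing $G$ by $\Phi$ changes the left-hand side by at most $\pi/(\mu y)$.

Next, $\Phi(\cdot+iy)=P_y*\Phi$, where $P_y$ is the Poisson kernel. Plancherel's theorem gives $\|P_y*\eta-\eta\|_{L^2(R)}\le\sqrt3\,y$. Using (3), we obtain
$$\int_R\eta\operatorname{Re}\Phi\ge\gamma-\pi y-\frac{\pi}{\mu y}-y\sqrt{3\pi\mu}.$$
Take $y=\mu^{-3/4}$ and fix $\mu=\mu(\gamma)$ so large that the right-hand side is at least $\gamma/2$.

Let $Z$ be the set in (iii). On $[0,\ell]$ we have $\operatorname{Re}\Phi\le\mu$ on $Z$ and $\operatorname{Re}\Phi\le c$ a.e. outside $Z$. Thus $\gamma/2\le c\ell+\mu|Z|$, and $c=\gamma/(4\ell+4\mu)$ has the required property. □

We come to the main result.

**Theorem 2.4.** *Let $0<t_*<T$ and let $E\subset(t_*,T)\times O$ be a measurable set with $|E|>0$. Then there is $C>0$ such that every adjoint solution satisfies*
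$$\|\psi(t_*)\|\le C\|\psi(0)\|+\int_E\psi^+\,dx\,dt. \tag{4}$$

**Proof.** Suppose not. Then there are adjoint solutions $\psi_k$ with
$$\|\psi_k(t_*)\|=1,\qquad\|\psi_k(0)\|\to0,\qquad\int_E\psi_k^+\le1 .$$
By Lemma 2.2(i), the corresponding functions $\Lambda_k$ satisfy $\Lambda_k(t_*)\to\infty$. We show that $\int_E\psi_k^+$ is unbounded.

*Step 1: choice of a time.* Passing to a subset, assume that $E\subset(t_*,T)\times\operatorname{int}Q$ for a small cube $Q$. The density theorem and Egorov's theorem give compact sets $E''\subset E'\subset E$ of positive measure such that, as $r\to0$:

- the density of $E$ in the cylinder $(t-r^2,t+r^2)\times(x+(-r,r)^n)$ tends to $1$, uniformly for $(t,x)\in E'$;
- $r^{-1}|\{t'\in(t,t+r):(t',x)\in E'\}|\to1$, uniformly for $(t,x)\in E''$.

Let $E''_t$ denote the section of $E''$ at time $t$. Fix $\varepsilon>0$ such that $\Theta=\{t:|E''_t|\ge\varepsilon\}$ has positive measure.

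The function $\Lambda_k^{-1/2}$ is monotone, and its variation on $[t_*,T)$ is at most $\varepsilon_k^2$, where $\varepsilon_k:=\Lambda_k(t_*)^{-1/4}\to0$. By the Hardy–Littlewood maximal inequality, for large $k$ there is $t_k\in\Theta$ with
$$|\Lambda_k(t)^{-1/2}-\Lambda_k(t_k)^{-1/2}|\le\varepsilon_k|t-t_k|\qquad\text{for all }t\in(t_*,T).$$
Omitting the index $k$, put
$$\tau=\Lambda_k(t_k)^{1/2}\to\infty,\qquad\varphi(s,x)=\frac{\psi_k(t_k+s/\tau,x)}{\|\psi_k(t_k)\|}.$$
Uniformly for bounded $s$ we have $\Lambda_k(t_k+s/\tau)=\tau^2(1+o(1))$. Hence $\|\varphi(s)\|=e^{(s+o(1))\tau}$ by Lemma 2.2(i). Moreover $\tau\varphi_s=-\Delta\varphi$ on $O$.

Apply Lemma 2.2(ii) and (iii) with $h=1/\tau$. We get a constant $A_0>0$ such that, for $s$ in any fixed bounded interval and for large $k$,
$$|\partial_x^\alpha\varphi(s,x)|\le\alpha!\,\rho^{-|\alpha|}e^{(s+A_0)\tau}\quad(x\in Q), \tag{5}$$
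$$|\{x\in Q:\ |\varphi(s,x)|<e^{(s-A_0)\tau}\}|<\varepsilon/4. \tag{6}$$
The constant $A_0$ does not depend on the interval. Fix $\ell=2A_0+3$.

By (6) and Fubini's theorem there is a set $X\subset E''_{t_k}$ with $|X|\ge\varepsilon/2$ such that each $x\in X$ satisfies
$$|\varphi(s,x)|\ge e^{(A_0+2)\tau}\quad\text{for $s$ in a subset of $[\ell-1,\ell]$ of measure at least }1/2. \tag{7}$$
On the other hand, (5) gives $|\varphi|\le e^{(A_0+1)\tau}$ on $[0,1]\times Q$.

*Step 2: polynomial approximation.* Let $K=[-1,\ell+1]\times Q$ and $m=\lceil\tau\rceil$. We have $\partial_s^j\varphi=(-\Delta/\tau)^j\varphi$ on $K$. So (5) shows that the $m$-th derivatives of $\varphi$ and of $\varphi_s$ with respect to any one of the $n+1$ variables are bounded on $K$ by $(C_1\tau)^m$.

By Jackson's theorem, for $D'\ge2m$ a function $f\in C^m[-1,1]$ lies within $(\pi/D')^m\max|f^{(m)}|$ of a polynomial of degree at most $D'$. Interpolation at Chebyshev nodes has norm $O(\log D')$. Interpolating successively in each variable, we approximate $\varphi_s$ on $K$ and $\varphi(0,\cdot)$ on $Q$ with error at most $C(\log D')^{n+1}(C_2\tau/D')^m$. This tends to zero if $D'$ is a sufficiently large fixed multiple of $m$.

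Integrating in $s$, we obtain a real polynomial $p$ of degree at most $D$ in each variable, with $\tau\le D\le C_3\tau$, such that
$$|p-\varphi|+|p_s-\varphi_s|\le1\quad\text{on }K. \tag{8}$$

*Step 3: choice of a point.* For $x\in X$ consider $q(s)=e^{2\tau}+p(s,x)^2$, which has degree at most $2D$. By (7) and (8), for large $k$ we have $q\ge e^\tau\max_{[0,1]}q$ on the set of times in (7). Apply Lemma 2.3(iii) with $2D$ in place of $D$ and $\gamma=1/(2C_3)$. We get $c>0$, independent of $k$, such that the set
$$Z=\{(s,x)\in[0,\ell]\times X:\ p\,p_s\ge cD(e^{2\tau}+p^2)\}$$
has measure at least $c\varepsilon/2$. We remove three subsets from $Z$, each of measure at most $c\varepsilon/8$.

First, remove the points with $(t_k+s/\tau,x)\notin E'$. Their measure tends to zero, because $X\subset E''_{t_k}$.

Second, remove the points where $|p_s|>AD|p|$. By Lemma 2.3(i), a large $A$ independent of $k$ will do.

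Third, for each positive integer $R$, remove the points $z$ at which
$$\text{the mean of $p^2$ over }z+[-R/\tau,R/\tau]^{n+1}\ \text{ is at most }\ K_R\,p(z)^2 \tag{9}$$
fails. We claim that $K_R$ can be chosen, independently of $k$, so that these points have measure at most $2^{-R}c\varepsilon/8$.

To see this, put $V_0=p^2$. Let $V_j(z)$ be the mean of $V_{j-1}$ over the segment with centre $z$ and half-length $R/\tau$ in the $j$-th coordinate direction. Each $V_j$ is a nonnegative polynomial of degree at most $2D$ in each variable. By Lemma 2.3(ii) and Fubini's theorem, $V_j\le e^{2A'C_3R}V_{j-1}$ outside a subset of $K$ of measure $O(1/A')$. Since $V_{n+1}$ is the mean in (9), a large $A'=A'(R)$ proves the claim.

Let $z_k=(s_k,x_k)$ be a remaining point of $Z$. Then $(t_k+s_k/\tau,x_k)\in E'$, (9) holds at $z_k$ for every $R$, and
$$p_s(z_k)/p(z_k)\ge c\tau,\qquad|p(z_k)|\ge(c/A)^{1/2}e^\tau. \tag{10}$$

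*Step 4: blow-up.* Put
$$w_k(\sigma,\xi)=\frac{\varphi(s_k+\sigma/\tau,\ x_k+\xi/\tau)}{|p(z_k)|}.$$
On each bounded subset of $R^{n+1}$, for large $k$, the function $w_k$ solves $-w_\sigma=\Delta w$. By (8), (9) and (10), the sequence is bounded in $L^2$ there. So a subsequence converges in $C^1_{loc}$ to a solution $w$ on all of $R^{n+1}$. By (8) and (10),
$$|w(0)|=1,\qquad w_\sigma(0)/w(0)\ge c.$$

We claim that $w$ is positive somewhere. Otherwise $W(\sigma,\xi)=-w(-\sigma,\xi)$ is a nonnegative solution of the heat equation on $R^{n+1}$ with $W(0)=1$ and $W_\sigma(0)\le-c$. By the uniqueness theorem for nonnegative solutions [3], $W(\sigma,\cdot)=\Gamma_{\sigma+b}*W(-b,\cdot)$ for all $b>0$ and $\sigma>-b$. Since $\partial_b\Gamma_b\ge-\frac n{2b}\Gamma_b$, we get $W_\sigma(0)\ge-n/(2b)$. This is impossible for large $b$.

Thus, along the subsequence, $w_k$ is bounded below by a positive constant on a fixed open box. In the original variables this box has volume $\text{const}\cdot\tau^{-n-2}$. It lies in a parabolic cylinder of radius $O(1/\tau)$ centred at a point of $E'$. So for large $k$ at least half of it belongs to $E$. Using (10) and $\|\psi_k(t_k)\|\ge e^{-MT}$, we obtain
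$$\int_E\psi_k^+\ge c'\tau^{-n-2}e^{\tau}\to\infty,$$
a contradiction. □

The term $\|\psi(0)\|$ cannot be dropped from (4), because there are negative adjoint solutions. We shall also need the two-sided inequality, which for $a=0$ is due to [2].

**Corollary 2.5.** *Let $E\subset(0,T)\times O$ be measurable with $|E|>0$. Then there is $C>0$ such that $\|\psi(0)\|\le C\int_E|\psi|$ for every adjoint solution.*

**Proof.** Otherwise there are adjoint solutions with $\|\psi_k(0)\|=1$ and $\int_E|\psi_k|\to0$. Choose $t'<t_*$ such that $E$ has positive measure both before $t'$ and after $t_*$. By Theorem 2.4 the values $\psi_k(t_*)$ are bounded. A subsequence then converges in $C([0,t'];L^2)$ to an adjoint solution on $[0,t']$, whose potential is a weak* limit of the potentials. This solution is nonzero and vanishes on a set of positive measure in $(0,t')\times O$, contrary to Lemma 2.2. □

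**3. Applications.** Let $U$ be a separable metric space. A control is a measurable map $u:(0,T)\times\Omega\to U$. A process is a pair $(y,u)$ satisfying
$$y_t=\Delta y+F(t,x,y,u),\qquad y(0)=y_0\in L^2, \tag{11}$$
and its cost is
$$J=\int_0^T\!\!\int_\Omega L(t,x,y,u)\,dx\,dt .$$
Throughout this section we assume:

**(A1)** $F$ and $L$ are measurable in $(t,x)$, continuous in $(y,u)$ and continuously differentiable in $y$. The functions $F,F_y,L,L_y$ are bounded in absolute value by $M$.

**(A2)** For $x\in O$ we have $F(t,x,y,u)=f(t,x,u)$. For every $t'<T$, the set of $(t,x)\in(t',T)\times O$ for which $f(t,x,\cdot)$ is not constant has positive measure.

Equation (1) satisfies these assumptions with $O=\Omega$ whenever $\omega$ is measurable and $|\omega|>0$.

Fix a process $(\bar y,\bar u)$. We omit the arguments $(t,x)$ when possible.

**Definition 3.1.** *A multiplier of $(\bar y,\bar u)$ is a pair $(\lambda,\psi)$ with $\lambda\ge0$, $\psi\in C([0,T);L^2)$ and $\lambda+\|\psi(0)\|=1$ such that*
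$$-\psi_t=\Delta\psi+F_y(\bar y,\bar u)\psi-\lambda L_y(\bar y,\bar u)$$
*on each interval $[0,t']$ with $t'<T$, and*
$$\psi F(\bar y,\bar u)-\lambda L(\bar y,\bar u)=\max_{v\in U}\big(\psi F(\bar y,v)-\lambda L(\bar y,v)\big)\quad\text{a.e. in }(0,T)\times\Omega .$$

If $\lambda=0$, then $\psi\ne0$ a.e. in $(0,T)\times O$ by Lemma 2.2. So the maximum condition is not void in that case either.

Let $u_2,u_3,\dots$ be constant controls whose values are dense in $U$, and put $u_0=\bar u$. Wherever $f(t,x,\cdot)$ is not constant, $f(u_i)\neq f(\bar u)$ for some $i\ge2$. By (A2) we can therefore choose:

- times $0<t_1<t_2<\dots\to T$;
- sets $E_j\subset(t_j,t_{j+1})\times O$ of positive measure and numbers $\eta_j>0$;
- a control $u_1$ such that, for each $j$, the function $g:=f(u_1)-f(\bar u)$ satisfies either $g\ge\eta_j$ on $E_j$ or $g\le-\eta_j$ on $E_j$.

We begin with two lemmas.

**Lemma 3.2.** *There are constants $C_j$ and $r_j\in(0,1]$ with the following property. Let $a$ be an admissible potential, $|b|\le M$, $|h|\le2M$ and $\lambda\ge0$. Let $\psi\in C([0,T];L^2)$ solve $-\psi_t=\Delta\psi+a\psi-\lambda b$. Put $r=\sum_jr_j\mathbf 1_{E_j}$ and*
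$$N=\lambda+\|\psi(0)\|+\sum_j\int_{E_j}(g\psi-\lambda h)^+ .$$
*Then*
$$\max_{[0,t_j]}\|\psi\|\le C_jN\quad\text{for all }j,\qquad\int r\,|g\psi-\lambda h|\le N .$$

**Proof.** Write $\psi=\psi^0+\psi^1$, where $\psi^0$ is an adjoint solution and $\psi^1(T)=0$. Then $|\psi^1|\le C\lambda$. With the sign that $g$ has on $E_j$,
$$(\pm\psi^0)^+\le\eta_j^{-1}(g\psi-\lambda h)^++(C+2M/\eta_j)\lambda\quad\text{on }E_j .$$
Theorem 2.4, applied to $\pm\psi^0$ with $t_*=t_j$ and $E=E_j$, gives the first estimate. Using that estimate for $j+1$, we get $\int_{E_j}|g\psi-\lambda h|\le C_j'N$. Take $r_j=\min\{1,2^{-j}/C_j'\}$. □

Let $0\le\sigma<t_1$. *Weights* are measurable functions $\theta_0,\dots,\theta_k\ge0$ on $(\sigma,T)\times\Omega$ with sum $1$. Given an initial state at time $\sigma$, they define a relaxed state $y^\theta$ and a relaxed cost $J^\theta$: replace $F$ by $\sum\theta_iF(y,u_i)$ and $L$ by $\sum\theta_iL(y,u_i)$.

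By parabolic compactness and uniqueness, $y^\theta\in C([\sigma,T];L^2)$ and $J^\theta$ depend continuously on $\theta$ in the weak* topology. Indicator functions of partitions are weak* dense among the weights, and they define ordinary controls. So relaxed states and costs can be approximated by ordinary ones on any time interval.

The next lemma keeps the endpoint exact. It follows the classical pattern of relaxation theory [21], and the fixed point argument is that of [7].

**Lemma 3.3.** *Suppose that on each $E_j$ the weights $\theta_0$ and $\theta_1$ are bounded below by a positive constant. Then for every $\varepsilon>0$ there is an ordinary control on $[\sigma,T]$ whose state $y$ and cost $J$ satisfy*
$$y(\sigma)=y^\theta(\sigma),\qquad y(T)=y^\theta(T),\qquad\max_{[\sigma,T]}\|y-y^\theta\|\le\varepsilon,\qquad|J-J^\theta|\le\varepsilon .$$

**Proof.** We first correct an error $e\in L^2$ present at time $t_j$. For $v\in L^\infty(E_j)$, extended by zero, let $y^v$ solve the relaxed equation on $[t_j,t_{j+1}]$ with additional source $v$ and initial state $y^\theta(t_j)+e$. Then $w=y^v-y^\theta$ solves
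$$w_t=\Delta w+a^vw+v,\qquad w(t_j)=e,\qquad a^v=\sum_i\theta_i\int_0^1F_y(y^\theta+\kappa w,u_i)\,d\kappa .$$
The potential $a^v$ is admissible.

By Corollary 2.5 on $[t_j,t_{j+1}]$ and the Hahn–Banach theorem, there is $K_j$ with the following property. For every admissible potential, the linear equation can be steered from $e$ to $0$ by a source in the ball $\{v'\in L^\infty(E_j):|v'|\le K_j\|e\|\}$.

Assign to each $v$ in this ball the set of all such $v'$ for the potential $a^v$. This map has nonempty convex values and a weak* closed graph. By the Kakutani–Fan theorem it has a fixed point $v$, and then $y^v(t_{j+1})=y^\theta(t_{j+1})$.

Adding the source $v$ amounts to replacing $(\theta_0,\theta_1)$ on $E_j$ by $(\theta_0-v/g,\ \theta_1+v/g)$. Choose $\delta_j\in(0,2^{-j})$ so small that, whenever $\|e\|\le\delta_j$:

- the modified functions are again weights;
- the state and the cost on $[t_j,t_{j+1}]$ differ from the original ones by at most $2^{-j-2}\varepsilon$.

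Now construct the control interval by interval. On $[\sigma,t_1]$ approximate $\theta$ by an ordinary control, with errors at most $\varepsilon/4$ and with error at most $\delta_1$ at time $t_1$. On $[t_j,t_{j+1}]$ correct the current error as above. Then approximate the corrected weights by an ordinary control, with errors at most $2^{-j-2}\varepsilon$ and with error at most $\delta_{j+1}$ at time $t_{j+1}$.

The concatenated control satisfies the required estimates, and $\|y(t_j)-y^\theta(t_j)\|\to0$. Both states are continuous at $T$, so $y(T)=y^\theta(T)$. □

The following alternative takes the place of Theorem 3.12 of [9]. No intermediate case is left.

**Theorem 3.4.** *Assume (A1) and (A2), and let $(\bar y,\bar u)$ be a process.*

*(i) If it has no multiplier, then for every $\varepsilon>0$ there is a process $(y,u)$ of strictly smaller cost with $y(T)=\bar y(T)$ and $\max_{[0,T]}\|y-\bar y\|\le\varepsilon$.*

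*(ii) If it has no multiplier with $\lambda=0$, then there is $\delta>0$ with the following property. For each $\sigma\in[0,\delta)$, every state $\xi$ with $\|\xi-y_0\|<\delta$ can be steered exactly to $\bar y(T)$ over the interval $[\sigma,T]$.*

**Proof.** We assume that the conclusion fails and construct a multiplier.

In case (i) put $\sigma_k=0$, $s_k=1/k$ and $e_k=0$. In case (ii) there are $\sigma_k\to0$ and $\xi_k\to y_0$ such that $\xi_k$ cannot be steered to $\bar y(T)$ over $[\sigma_k,T]$. Put
$$s_k=\max\{1/k,\ \|\xi_k-\bar y(\sigma_k)\|^{1/2}\},\qquad e_k=(\xi_k-\bar y(\sigma_k))/s_k .$$
In both cases $s_k\to0$ and $e_k\to0$. Let $k$ be so large that $\sigma_k<t_1$ and $s_k\le1/4$.

*Step 1: a family of linear problems.* Let $\mathcal N$ be the set of all
$$\nu=(\mu_1+r/k,\ \mu_2,\dots,\mu_k),$$
where the $\mu_i\ge0$ are measurable functions on $(\sigma_k,T)\times\Omega$ with $\sum\mu_i\le1$. It is convex and weak* compact.

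For $\nu\in\mathcal N$ the weights $\theta_i=s_k\nu_i$ $(i\ge1)$, $\theta_0=1-\sum_{i\ge1}\theta_i$ satisfy the hypothesis of Lemma 3.3. Let $y^\nu$ be the relaxed state with $y^\nu(\sigma_k)=\bar y(\sigma_k)+s_ke_k$. By Gronwall's inequality, $\|y^\nu-\bar y\|\le Cs_k$ on $[\sigma_k,T]$. Define
$$a=\int_0^1F_y(\bar y+\kappa(y^\nu-\bar y),\bar u)\,d\kappa,\qquad g_i=F(y^\nu,u_i)-F(y^\nu,\bar u),$$
and define $b$ and $h_i$ in the same way from $L$. The potential $a$ is admissible, and $g_1=g$ on each $E_j$.

With these coefficients frozen, associate with $\nu'\in\mathcal N$ the solution $z$ and the number $c$ given by
$$z_t=\Delta z+az+\sum_i\nu_i'g_i,\qquad z(\sigma_k)=e_k,\qquad c=\int_{\sigma_k}^T\!\!\int_\Omega\Big(bz+\sum_i\nu'_ih_i\Big).$$
For $\nu'=\nu$ we have $y^\nu-\bar y=s_kz$. In case (i) we also have $J^\theta-J(\bar y,\bar u)=s_kc$.

Let $\mathcal T=\{0\}\times(-\infty,-1/k]$ in case (i) and $\mathcal T=\{0\}\times R$ in case (ii). Put
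$$\Psi(\nu)=\{\nu'\in\mathcal N:\ (z(T),c)\in\mathcal T\}.$$
The values of $\Psi$ are convex. Its graph is weak* closed, because weak* convergence of $\nu$ makes the coefficients converge boundedly in measure.

If all values of $\Psi$ were nonempty, it would have a fixed point by the Kakutani–Fan theorem. For large $k$, Lemma 3.3 would turn this fixed point into an ordinary control contradicting our assumption. Hence for each large $k$ there is $\nu$ with $\Psi(\nu)=\emptyset$. We use the coefficients belonging to this $\nu$.

*Step 2: separation.* The pairs $(z(T),c)$, $\nu'\in\mathcal N$, form a weakly compact convex set disjoint from $\mathcal T$. So there are $\psi_T\in L^2$ and $\lambda_k\ge0$, with $\lambda_k=0$ in case (ii), such that
$$\max_{\nu'\in\mathcal N}\big(\langle\psi_T,z(T)\rangle-\lambda_kc\big)<\lambda_k/k. \tag{12}$$
Extend $a$ and $b$ by zero to $t<\sigma_k$. Let $\psi_k$ solve $-\psi_t=\Delta\psi+a\psi-\lambda_kb$ with $\psi_k(T)=\psi_T$. Then
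$$\langle\psi_T,z(T)\rangle-\lambda_kc=\langle\psi_k(\sigma_k),e_k\rangle+\int_{\sigma_k}^T\!\!\int_\Omega\sum_i\nu_i'(g_i\psi_k-\lambda_kh_i).$$
Put
$$D_k=\int_{\sigma_k}^T\!\!\int_\Omega\max_{1\le i\le k}(g_i\psi_k-\lambda_kh_i)^+,\qquad N_k=\lambda_k+\|\psi_k(0)\|+D_k .$$
Maximize over the $\mu_i$ in (12), and apply Lemma 3.2 with $h=h_1$. This gives
$$D_k<\frac{\lambda_k}k+\frac1k\int r\,|g\psi_k-\lambda_kh_1|+\|e_k\|\,\|\psi_k(\sigma_k)\|\le\Big(\frac2k+C_1\|e_k\|\Big)N_k .$$
For large $k$ it follows that $\lambda_k+\|\psi_k(0)\|>0$. Normalize this sum to be $1$. Then $D_k\to0$.

*Step 3: passage to the limit.* By Lemma 3.2, the sequence $\psi_k$ is bounded in $C([0,t_j];L^2)$ for each $j$. Along a subsequence, $\lambda_k\to\lambda$ and $\psi_k\to\psi$ in $C([0,t'];L^2)$ for every $t'<T$. In particular $\lambda+\|\psi(0)\|=1$.

Since $y^\nu\to\bar y$, the coefficients converge boundedly in measure to the corresponding coefficients along $(\bar y,\bar u)$. So $\psi$ solves the adjoint equation. From $D_k\to0$ we get, for each $i$,
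$$\psi\big(F(\bar y,u_i)-F(\bar y,\bar u)\big)-\lambda\big(L(\bar y,u_i)-L(\bar y,\bar u)\big)\le0\quad\text{a.e.}$$
The values of the $u_i$ are dense in $U$, so the maximum condition follows. Thus $(\lambda,\psi)$ is a multiplier, and $\lambda=0$ in case (ii). □

**Corollary 3.5.** *Assume (A1) and (A2). Let $S\subset L^2$ be any set and $\phi:S\to R$ any function. Suppose that $(\bar y,\bar u)$ minimizes $J+\phi(y(T))$ subject to $y(T)\in S$, at least among the processes whose states are close to $\bar y$ in $C([0,T];L^2)$. Then it has a multiplier.*

**Proof.** Otherwise Theorem 3.4(i) gives a nearby process with the same endpoint and smaller cost. □

**Corollary 3.6.** *Assume (A1) and (A2), with $F$ independent of $t$. Suppose that $\bar u$ steers $y_0$ to a set $S\subset L^2$ in the minimal time $T>0$. Then $(\bar y,\bar u)$ has a multiplier with $\lambda=0$.*

*In particular, for equation (1) with any measurable $\omega$ of positive measure and any target, every time optimal control satisfies*
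$$\bar u=\operatorname{sign}\psi\quad\text{a.e. in }(0,T)\times\omega,$$
*where $\psi$ is a nonzero solution of $-\psi_t=\Delta\psi$ on $[0,T)$, real analytic in $(0,T)\times\Omega$.*

**Proof.** Otherwise Theorem 3.4(ii), with $\xi=y_0$ and a small $\sigma>0$, shows that $S$ can be reached in time $T-\sigma$. For (1), the function $\psi(t)=e^{(t'-t)\Delta}\psi(t')$, $t<t'<T$, is analytic in the interior. □

Thus a time optimal control of (1), whatever the target, can switch only on the zero set of a nonzero analytic function. The next consequence concerns controllability.

**Corollary 3.7.** *Let $\chi:(0,T)\times\Omega\to\{-1,0,1\}$ be measurable, and nonzero on a set of positive measure in $(t,T)\times\Omega$ for each $t<T$. Suppose that no nonzero solution of $-\psi_t=\Delta\psi$ on $[0,T)$ satisfies $\chi\psi\le0$ a.e. Then every initial state in $L^2$ can be steered to zero at time $T$ in the equation $y_t=\Delta y+\chi u$ by a bounded control $u\ge0$.*

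**Proof.** Apply Theorem 3.4(ii) with $O=\Omega$, $U=[0,1]$, $F=\chi u$, $L=0$ and the zero process. Then rescale the initial state and the control. □

Finally, the half-open interval in Definition 3.1 cannot be closed.

**Proposition 3.8.** *Consider equation (1) with $|\omega|>0$ and $y_0=0$. Let $K_t$ be its reachable set at time $t$. For a residual set of targets $y_1\in K_T$, the minimal time is $T$ and every function $\psi$ furnished by Corollary 3.6 is unbounded in $L^2$ as $t\to T$.*

**Proof.** The sets $K_t$ are compact, convex and increasing in $t$. For $p\ne0$ the support function
$$\max_{y\in K_t}\langle p,y\rangle=\int_0^t\!\!\int_\omega|e^{s\Delta}p|\,dx\,ds$$
is strictly increasing in $t$, by Lemma 2.2. So $K_t$ with $t<T$ contains no support point of $K_T$. Since $K_T$ has empty interior, its support points are dense in it by the Bishop–Phelps theorem. Hence each $K_t$ with $t<T$ is nowhere dense in $K_T$, and a residual set of targets has minimal time $T$.

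The support points form the union over $m=1,2,\dots$ of the closed sets
$$\{y\in K_T:\ \langle p,y\rangle=1=\max_{K_T}\langle p,\cdot\rangle\ \text{ for some }p\text{ with }\|p\|\le m\}.$$
These sets are nowhere dense in $K_T$, because $\kappa y$ is not a support point when $y\in K_T$ and $0\le\kappa<1$.

If $\psi$ is bounded, then $\psi(t)=e^{(T-t)\Delta}p$ for some $p\ne0$. The identity $\bar u=\operatorname{sign}\psi$ then makes $y_1$ a support point. So $\psi$ can be bounded only for a meagre set of targets. □

**Remark 3.9.** No transversality condition is asserted, since $\psi(T)$ need not exist. For a point target such a condition would be void in any case. The independence of $F$ from the state on $O$ is used in an essential way, through Lemma 2.2(ii) and Step 2 of the proof of Theorem 2.4. We make no claim when the reaction term depends on the state throughout the control region, nor for boundary controls or for controls of finite spatial dimension.

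## REFERENCES

[1] A. B. Aleksandrov. A-integrability of the boundary values of harmonic functions. *Math. Notes*, **30** (1981), 515–523.

[2] J. Apraiz, L. Escauriaza, G. Wang, C. Zhang. Observability inequalities and measurable sets. *J. Eur. Math. Soc.*, **16** (2014), 2433–2475.

[3] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, **22** (1968), 607–694.

[4] C. Bardos, L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.*, **50** (1973), 10–25.

[5] H. Donnelly, C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.*, **93** (1988), 161–183.

[6] Yu. V. Egorov. Necessary conditions for optimal control in Banach spaces. *Mat. Sbornik*, **64** (1964), 79–101.

[7] C. Fabre, J.-P. Puel, E. Zuazua. Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh Sect. A*, **125** (1995), 31–61.

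[8] H. O. Fattorini. Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems. Amsterdam, Elsevier, 2005.

[9] M. I. Krastanov, N. K. Ribarska. On the geometry of the Pontryagin maximum principle in infinite dimensional spaces. *Mathematics and Education in Mathematics*, Proceedings of the Forty Fifth Spring Conference of the Union of Bulgarian Mathematicians, 2016.

[10] M. I. Krastanov, N. K. Ribarska. Nonseparation of sets and optimality conditions. *SIAM J. Control Optim.*, **55** (2017), 1598–1618.

[11] M. I. Krastanov, N. K. Ribarska, Ts. Y. Tsachev. A Pontryagin maximum principle for infinite-dimensional problems. *SIAM J. Control Optim.*, **49** (2011), 2155–2182.

[12] K. Kunisch, L. Wang. Time optimal control of the heat equation with pointwise control constraints. *ESAIM Control Optim. Calc. Var.*, **19** (2013), 460–485.

[13] X. Li, J. Yong. Optimal Control Theory for Infinite Dimensional Systems. Boston, Birkhäuser, 1995.

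[14] X. Liu, Q. Lü, H. Zhang, X. Zhang. Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems. arXiv:2102.00652.

[15] L. H. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.*, **52** (1946), 1082–1086.

[16] K. D. Phung, L. Wang, C. Zhang. Bang-bang property for time optimal control of semilinear heat equation. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **31** (2014), 477–499.

[17] K. D. Phung. Carleman commutator approach in logarithmic convexity for parabolic equations. *Math. Control Relat. Fields*, **8** (2018), 899–933.

[18] S. Vessella. A continuous dependence result in the analytic continuation problem. *Forum Math.*, **11** (1999), 695–703.

[19] G. Wang, Y. Xu, Y. Zhang. Attainable subspaces and the bang-bang property of time optimal controls for heat equations. *SIAM J. Control Optim.*, **53** (2015), 592–621.

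[20] G. Wang, Y. Zhang. Decompositions and bang-bang properties. *Math. Control Relat. Fields*, **7** (2017), 73–170.

[21] J. Warga. Optimal Control of Differential and Functional Equations. New York, Academic Press, 1972.
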